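# A Lyapunov function proof of convergence for the continuous Gauss–Newton method with the discrepancy principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jin's theorem on the continuous regularized Gauss–Newton method in Hilbert spaces, stopped by the discrepancy principle with any $\tau>1$. The hypotheses are Jin's: a structural condition and a scaling condition on $F'$, a regularization parameter decreasing to zero with $-\alpha'/\alpha\le 1/2$, and an initial guess close enough to the solution $x^\dagger$. One scalar differential inequality shows that the method is well defined, that it converges if the initial error is orthogonal to the null space of $F'(x^\dagger)$, and that it has the rate $O(\delta^{2\nu/(1+2\nu)})$ under a Hölder source condition with $0<\nu\le1/2$.

**Keywords:** nonlinear inverse problems; continuous Gauss–Newton method; discrepancy principle; Lyapunov function; rates of convergence

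**AMS Subject Classifications:** 65J15; 65J20; 47J06

## 1. Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subset X\to Y$ be Fréchet differentiable. We are concerned with an ill-posed equation
$$F(x)=y \tag{1.1}$$
that has a solution $x^\dagger$, when the data are known only through some $y^\delta$ with
$$\|y^\delta-y\|\le\delta,\qquad \delta>0. \tag{1.2}$$
We take the spaces to be real. In the complex case one uses the real parts of the inner products.

Starting from a guess $x_0$, the continuous regularized Gauss–Newton method follows the trajectory
$$\frac{d}{dt}x^\delta(t)=\Theta^\delta(x^\delta(t),t),\qquad x^\delta(0)=x_0, \tag{1.3}$$
where
$$\Theta^\delta(x,t):=-\big(\alpha(t)I+F'(x)^*F'(x)\big)^{-1}\Big(F'(x)^*(F(x)-y^\delta)+\alpha(t)(x-x_0)\Big).$$
Given $\tau>1$, the discrepancy principle stops it at the first time $t_\delta\ge0$ at which
$$\|F(x^\delta(t_\delta))-y^\delta\|\le\tau\delta. \tag{1.4}$$

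We work under the hypotheses of Jin [7]. The function $\alpha\in C^1[0,\infty)$ satisfies
$$\alpha(t)>0,\qquad 0\le-\frac{\alpha'(t)}{\alpha(t)}\le\frac12,\qquad \lim_{t\to\infty}\alpha(t)=0. \tag{1.5}$$
There are a ball $B_\rho(x^\dagger)\subset D(F)$ and constants $K_0,K_1\ge0$ such that
$$\|(F'(x)-F'(z))v\|\le K_0\|x-z\|\,\|F'(z)v\|+K_1\|F'(z)(x-z)\|\,\|v\| \tag{1.6}$$
and
$$\|F'(x)\|\le\sqrt{\alpha(0)} \tag{1.7}$$
for all $x,z\in B_\rho(x^\dagger)$ and $v\in X$. Finally, with $e_0:=x_0-x^\dagger$ and $\gamma:=(\tau+1)/(\tau-1)$, we require
$$(1+\gamma)\|e_0\|<\rho,\qquad (K_0+K_1)\|e_0\|\le\frac1{12\gamma(1+\gamma)}. \tag{1.8}$$
Since $1+\gamma=2\tau/(\tau-1)$, the first inequality is exactly the one in [7]. The second gives an explicit value to the smallness threshold of [7], which is allowed to depend only on $\tau$.

Put $T:=F'(x^\dagger)$. Theorem 4.3 of [7] asserts, under these hypotheses, that $x^\delta(t_\delta)\to x^\dagger$ if $e_0\in\mathcal N(T)^\perp$. It also gives a rate if $e_0=(T^*T)^\nu\omega$ with $0<\nu\le1/2$. The proof there studies the trajectory for exact data, compares it with the noisy one, and bounds its residual from both sides by that of linear Tikhonov regularization. This takes three bootstrap arguments and a series of resolvent perturbation estimates. The two-sided bound, [7, Lemma 4.2], is proved under the narrower condition $-\alpha'/\alpha\le1/4$.

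In this article we prove the theorem on the whole range (1.5) without any of these steps. We construct two scalar functions $U\le V$ along the noisy trajectory such that $V'\le-U$, and we examine a point where $V$ is largest. The resulting estimate gives existence of the trajectory, finiteness of $t_\delta$, convergence and the rate.

Several ingredients come from earlier work. Equation (1.3) is the continuous version of Bakushinskii's iteration [2]. It was studied in [1, 10], and the iteration with the discrepancy principle was analysed in [8]. Our first step, testing the linearized Tikhonov functional with $x^\dagger$, is standard in the variational theory of the iteration [6, 9, 11]. The closest works in that theory are the following two.

- Jin and Zhong [9] assume (1.6) and allow every $\tau>1$. They obtain rates for modified stopping rules that involve two consecutive residuals.
- Kaltenbacher and Previatti de Souza [11] assume the tangential cone condition of [4]. They obtain subsequential convergence, without rates, for sufficiently large $\tau$.

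We measure the smoothness of $e_0$ by its approximability from $\mathcal R(T^*)$, which is Hofmann's idea of approximate source conditions [5]. Our contribution is the pair $U,V$ and the way it is used.

Section 2 contains the differential inequality and the estimate it implies. Section 3 deduces the theorem. Section 4 gives an operator that violates (1.6) but is still covered by the proof.

## 2. A differential inequality

In this section we assume (1.5)–(1.8) and $e_0\ne0$. Let $B\subset B_\rho(x^\dagger)$ be the open ball with centre $x^\dagger$ and radius $(1+\gamma)\|e_0\|$. By (1.6) and (1.7), $F'$ is Lipschitz on $B$. The only other consequence of (1.6) that we need is the following familiar one.

**Lemma 2.1.** *For $x\in B$ and $e:=x-x^\dagger$,*
$$\|Te\|\le2\|F(x)-y\|,\qquad \|F(x)-y-F'(x)e\|\le\frac1{4\gamma}\|F(x)-y\|. \tag{2.1}$$

*Proof.* For $0\le s\le1$, conditions (1.6) and (1.8) give
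$$\|(F'(x^\dagger+se)-T)e\|\le s(K_0+K_1)\|e\|\,\|Te\|\le\frac{s}{12\gamma}\|Te\|.$$
Integration over $s$ yields $\|F(x)-y-Te\|\le\|Te\|/(24\gamma)$, which implies the first inequality. Adding the case $s=1$ yields $\|F(x)-y-F'(x)e\|\le\|Te\|/(8\gamma)$, which implies the second. ∎

Let $x=x^\delta(t)$ be a solution of (1.3) with values in $B$. We usually omit the argument $t$, and we write
$$e:=x-x^\dagger,\qquad m:=\|x-x_0\|^2-\|e_0\|^2,\qquad u:=\|F(x)-y^\delta\|-\delta.$$
Since $m=\|e\|^2-2\langle e,e_0\rangle$, every decomposition $e_0=T^*w+h$ with $w\in Y$ and $h\in X$ gives
$$m=\|e-h\|^2-\|h\|^2-2\langle Te,w\rangle. \tag{2.2}$$
Thus an upper bound for $m$ controls the error once $Te$ is small. For Tikhonov regularization with the discrepancy principle one has $m\le0$, and this is the classical route to convergence rates (see [3]). To bound $m$ along (1.3), we set $u_*:=(\tau-1)\delta$ and
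$$U:=m+\frac{u^2}{4\alpha},\qquad V:=U+\frac{2\delta(u-u_*)}{\alpha}.$$

For the rest of this section we consider an interval $[0,t_1]$, $t_1>0$, on which $\|F(x)-y^\delta\|\ge\tau\delta$, that is, $u\ge u_*$. On this interval $U$ and $V$ are $C^1$ functions with $m\le U\le V$, and
$$\|F(x)-y\|\le u+2\delta\le\gamma u. \tag{2.3}$$

**Lemma 2.2.** *On $[0,t_1]$ we have $V'\le-U$.*

*Proof.* Put $R:=F(x)-y^\delta$ and $b:=\delta+u/4$. Equation (1.3) is the normal equation expressing that $x'$ minimizes
$$v\mapsto\|R+F'(x)v\|^2+\alpha\|x+v-x_0\|^2.$$
We compare $v=x'$ with $v=-e$. By (1.2), (2.1) and (2.3) we have $\|R-F'(x)e\|\le b$. Since $F'(x)x'=R'$, it follows that
$$\|R+R'\|^2+\alpha\|x-x_0+x'\|^2\le b^2+\alpha\|e_0\|^2.$$
On the left-hand side,
$$\|x-x_0+x'\|^2\ge\|e_0\|^2+m+m',\qquad p:=\|R+R'\|\ge\frac{\langle R+R',R\rangle}{\|R\|}=\delta+u+u'.$$
Therefore
$$\alpha(m+m')\le b^2-p^2\le2b(b-p)\le-2bu'-\tfrac32\,bu. \tag{2.4}$$

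Now $V=m+\Phi/\alpha$, where $\Phi:=u^2/4+2\delta(u-u_*)\ge0$. This function is chosen so that $\Phi'=2bu'$, which cancels the term containing $u'$ in (2.4). Using (1.5), we obtain
$$
\begin{aligned}
\alpha V'=\alpha m'+2bu'-\frac{\alpha'}{\alpha}\Phi
&\le-\alpha m-\tfrac32\,bu+\tfrac12\Phi\\
&\le-\alpha m-\big(\tfrac32\delta u+\tfrac38u^2\big)+\big(\delta u+\tfrac18u^2\big)\\
&\le-\alpha m-\tfrac14u^2=-\alpha U. \qquad ∎
\end{aligned}
$$

**Proposition 2.3.** *For every decomposition $e_0=T^*w+h$ and every $t\in[0,t_1]$,*
$$U(t)\le(\gamma-1)\|h\|^2+32\gamma\,\delta\|w\|. \tag{2.5}$$

*Proof.* Let $V$ attain its maximum over $[0,t_1]$ at $s$. We claim that $U(s)\le0$. If $s>0$, then $V'(s)\ge0$, and the claim follows from Lemma 2.2. If $s=0$, it follows from $m(0)=-\|e_0\|^2$ together with
$$0<u(0)\le\|F(x_0)-y\|\le\sqrt{\alpha(0)}\,\|e_0\|,$$
where we used (1.2) and (1.7).

From here on $u$, $m$, $e$ and $\alpha$ are evaluated at $s$. The claim, (2.2), (2.1) and (2.3) give
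$$\frac{u^2}{4\alpha}\le-m\le\|h\|^2+2\|Te\|\,\|w\|\le\|h\|^2+4\gamma u\|w\|.$$
Using the claim once more, we find
$$U(t)\le V(t)\le V(s)\le\frac{2\delta(u-u_*)}{\alpha}\le\frac{8\delta(u-u_*)}{u^2}\Big(\|h\|^2+4\gamma u\|w\|\Big).$$
Since $4u_*(u-u_*)\le u^2$, the coefficient of $\|h\|^2$ is at most $2\delta/u_*=\gamma-1$. Since $u-u_*\le u$, the coefficient of $\|w\|$ is at most $32\gamma\delta$. ∎

## 3. Convergence and rate of convergence

The choice $w=0$ in Proposition 2.3 shows that the method is well defined.

**Lemma 3.1.** *Assume (1.5)–(1.8) and $e_0\ne0$. Then (1.3) has a unique solution up to a finite first time $t_\delta$ satisfying (1.4), and $x^\delta(t)\in B$ for $0\le t\le t_\delta$.*

*Proof.* The derivative $F'$ is bounded and Lipschitz on $B$, and $\alpha$ is continuous and positive. Hence, for each finite $t_1$, the map $\Theta^\delta$ is continuous, bounded and Lipschitz in $x$ on $B\times[0,t_1]$. By the Picard–Lindelöf theorem, (1.3) has a unique maximal solution in $B$, defined on some $[0,t^*)$. If $t^*<\infty$, then the solution has bounded derivative and so has a limit at $t^*$. By maximality this limit lies on $\partial B$.

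Suppose that $u>u_*$ throughout $[0,t^*)$. Then (2.5) with $w=0$ and $h=e_0$ gives
$$\|x^\delta(t)-x_0\|^2+\frac{u_*^2}{4\alpha(t)}\le\gamma\|e_0\|^2,\qquad 0\le t<t^*.$$
In particular $\|x^\delta(t)-x^\dagger\|\le(1+\sqrt\gamma)\|e_0\|$. As $\sqrt\gamma<\gamma$, the solution stays away from $\partial B$, so $t^*=\infty$. But the same inequality bounds $\alpha(t)$ below by a positive constant, contrary to (1.5). Hence (1.4) holds at some time in $[0,t^*)$, and by continuity there is a first such time. ∎

We can now prove the main result.

**Theorem 3.2.** *Let $\tau>1$ and assume (1.2) and (1.5)–(1.8). Then the method (1.3)–(1.4) is well defined, and for every $w\in Y$*
$$\|x^\delta(t_\delta)-x^\dagger\|\le(1+\sqrt\gamma)\,\|e_0-T^*w\|+2\sqrt{\gamma(\tau+7)\,\delta\|w\|}. \tag{3.1}$$
*If $e_0\in\mathcal N(T)^\perp$, then*
$$\lim_{\delta\to0}x^\delta(t_\delta)=x^\dagger.$$
*If $e_0=(T^*T)^\nu\omega$ with $\omega\in X$ and $0<\nu\le1/2$, then for all $\delta>0$*
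$$\|x^\delta(t_\delta)-x^\dagger\|\le C\,\|\omega\|^{1/(1+2\nu)}\,\delta^{2\nu/(1+2\nu)}, \tag{3.2}$$
*where $C=1+\sqrt\gamma+2\sqrt{\gamma(\tau+7)}$.*

*Proof.* If $e_0=0$, then $t_\delta=0$ and the error is zero. Otherwise Lemma 3.1 applies. Fix $w\in Y$ and put $h:=e_0-T^*w$. We have
$$m(t_\delta)\le(\gamma-1)\|h\|^2+32\gamma\delta\|w\|.$$
For $t_\delta>0$ this is Proposition 2.3 with $t_1=t_\delta$, and for $t_\delta=0$ it holds because $m(0)<0$. Moreover, (2.1), (1.2) and (1.4) give $\|Te(t_\delta)\|\le2(\tau+1)\delta$. Substituting both bounds into (2.2), we get
$$\|e(t_\delta)-h\|^2\le\gamma\|h\|^2+\big(32\gamma+4(\tau+1)\big)\delta\|w\|=\gamma\|h\|^2+4\gamma(\tau+7)\delta\|w\|.$$
This proves (3.1).

Letting $\delta\to0$ with $w$ fixed, and then taking the infimum over $w$, we obtain
$$\limsup_{\delta\to0}\|x^\delta(t_\delta)-x^\dagger\|\le(1+\sqrt\gamma)\operatorname{dist}\big(e_0,\mathcal R(T^*)\big).$$
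The right-hand side vanishes when $e_0\in\mathcal N(T)^\perp=\overline{\mathcal R(T^*)}$.

Finally, let $e_0=A^\nu\omega$ with $A:=T^*T$. For $\lambda>0$ take $w:=T(\lambda I+A)^{-1}e_0$, so that $h=\lambda(\lambda I+A)^{-1}e_0$. For $0<\theta\le1$ we have $\|A^\theta(\lambda I+A)^{-1}\|\le\lambda^{\theta-1}$, because $\mu^\theta\lambda^{1-\theta}\le\mu+\lambda$ for all $\mu\ge0$. The choices $\theta=\nu$ and $\theta=\nu+1/2$ give
$$\|h\|\le\lambda^\nu\|\omega\|,\qquad\|w\|\le\lambda^{\nu-1/2}\|\omega\|.$$
Choose $\lambda$ so that $\lambda^{\nu+1/2}=\delta/\|\omega\|$. Then both $\|h\|$ and $\sqrt{\delta\|w\|}$ are at most
$$\lambda^\nu\|\omega\|=\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)},$$
and (3.2) follows from (3.1). ∎

*Remark 3.3.* The exponent $2\nu/(1+2\nu)$ is the one reached in the proof in [7]; see (4.12) and (4.13) there. For $\delta\le1$ it also implies the bound with exponent $\nu/(1+2\nu)$ that appears in the statement of [7, Theorem 4.3].

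Our constant is independent of $\nu$. It depends on $\tau$, as the generic constants of [7] do, and this cannot be avoided. Indeed, for $F(x)=x$ on $\mathbb R$ with $y^\delta=y$ and $|e_0|=\tau\delta$ we have $t_\delta=0$, so (3.2) forces $C\ge\tau^{2\nu/(1+2\nu)}$.

*Remark 3.4.* Condition (1.6) and the second inequality in (1.8) were used only to show that $F'$ is Lipschitz on $B$ and that (2.1) holds on $B$. Theorem 3.2 therefore remains true when these two properties are assumed in their place.

## 4. An example

We show that the hypotheses in Remark 3.4 are strictly weaker than those of Theorem 3.2. Let $T:X\to Y$ be a nonzero bounded linear operator whose null space contains a unit vector $a$. For instance, $T$ may be compact and of infinite rank. Define
$$F(x):=(1+\langle a,x\rangle)Tx,\qquad x^\dagger=0,\qquad y=0.$$
The derivative
$$F'(x)v=(1+\langle a,x\rangle)Tv+\langle a,v\rangle Tx$$
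is Lipschitz in $x$, and $F'(0)=T$. For $\|x\|\le1/2$ we have $\|F'(x)\|\le2\|T\|$ and
$$\|Tx\|\le2\|F(x)\|,\qquad\|F(x)-F'(x)x\|=|\langle a,x\rangle|\,\|Tx\|\le2\|x\|\,\|F(x)\|.$$
So with $\rho=1/2$, Remark 3.4 applies whenever $\alpha$ satisfies (1.5), $\alpha(0)\ge4\|T\|^2$ and $8\gamma(1+\gamma)\|x_0\|\le1$.

On the other hand, (1.6) fails in every ball around $0$. Take a small $z\perp a$ with $Tz\ne0$, and put $v:=a-z$ and $x:=z+sv$ with $s>0$ small. Then $F'(z)v=0$, so the right-hand side of (1.6) is zero. However, $(F'(x)-F'(z))v=-2sTz\ne0$.
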